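# Identification and estimation of periodic GARCH processes from a single season

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that a periodic GARCH(1,1) process with positive coefficients can be recovered from the record of only one of its seasons. We first prove that the law of four consecutive records determines the number of seasons, the law of the squared innovations, and the coefficients of every season in calendar order, up to the units of measurement of the unrecorded seasons. No genericity condition is needed, and no moment beyond the variance of the innovations. We then give a strongly consistent estimator of the whole model and, for innovations with moments of all orders, a $\sqrt N$-consistent and asymptotically normal estimator. Neither requires knowledge of the innovation law or a moment condition on the observed process.

## 1 Introduction

The periodic GARCH (P-GARCH) model of Bollerslev and Ghysels (1996) gives each of $S$ seasons its own volatility equation. Aknouche and Bibi (2007) characterized its strict periodic stationarity through the product of the random coefficients over one cycle, and studied the quasi-maximum likelihood estimator (QMLE) computed from $N$ complete cycles. Suppose instead that only one season is recorded, say the Friday returns, and that we are not even told how many days the week contains. What can be learned about the other days?

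Linear theory suggests that little can be learned. One season of a Gaussian periodic AR(1) is an ordinary AR(1). The squares of one season of a P-GARCH(1,1) have, when their variance is finite, the mean and autocovariances of an ARMA(1,1). These amount to four numbers, whatever $S$ may be.

The work on subsampling closest to ours concerns constant coefficients. Drost and Nijman (1993) showed that weak GARCH models are closed under skip sampling, while strong ones in general are not, and related the parameters at the two frequencies. Francq and Zakoïan (2000) estimated weak representations under moment conditions on the data. Kallsen and Richert (2026) study Gaussian quasi-likelihood for partially observed polynomial processes. For linear autoregressions, Gong et al. (2015) and Tank et al. (2019) showed that non-Gaussian shocks can remove aliasing, and Mlikota (2026) showed that the latent frequency is generically identified. We know of no result that recovers the coefficients of seasons that are never observed.

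The aim of this paper is to show that, for the first-order P-GARCH, nothing about the squared process is lost except the units of the unrecorded seasons. The proof has two parts. Successive records are linked by a random affine map, and the law of this map is identified even though its slope is dependent on its argument. That law then factorizes in only one way into seasonal steps.

Several tools are borrowed. Conditioning on a large observation is a form of identification at infinity (Chamberlain, 1986), and the limit it produces is related to the tail process of Basrak and Segers (2009). Our second estimator uses instrumental variables (Hansen, 1982). Weighting by past observations to avoid moment conditions is the self-weighting idea of Ling (2007).

Section 2 states the identification theorem and shows what happens when coefficients vanish. Section 3 treats estimation. All proofs are in the appendix.

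We write $\leadsto$ for convergence in law. The transpose and the Moore–Penrose inverse of a matrix $D$ are $D'$ and $D^+$. The essential infimum of a random variable $V$ is $\underline V$. Empty products equal one, and $C$ denotes a finite constant that may change from line to line.

## 2 Identifiability of the P-GARCH from one season and some consequences

Consider the model

$$
y_t=\sqrt{h_t}\,\eta_t,\qquad h_t=\omega_t+\alpha_t y_{t-1}^2+\beta_t h_{t-1},\qquad t\in\mathbb Z. \tag{2.1}
$$

The $\eta_t$ are independent, and $\xi_t=\eta_t^2$ has mean one. The coefficients and the laws of the $\eta_t$ are periodic with period $S\ge1$. We observe only

$$X_n=y_{nS}^2.$$

Thus $S$ is the number of steps between records. It need not be the least period, so a skip-sampled ordinary GARCH(1,1) is a special case. We use the following assumptions.

**A1:** $\omega_v,\alpha_v,\beta_v>0$ for all $v$, and $\gamma^S:=\sum_{v=1}^S E\log(\alpha_v\xi_{v-1}+\beta_v)<0$.

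**A2:** Every $\xi_t$ is nondegenerate, and $P(\xi_0=0)=0$.

**A3:** The $\xi_t$ are identically distributed.

Season-dependent laws are allowed under the following alternative to A3.

**A3′:** Zero belongs to the support of each of $\xi_1,\dots,\xi_{S-1}$.

Without A3 or A3′, a constant could be moved from an unrecorded $\xi_{v-1}$ into $\beta_v$.

The condition $\gamma^S<0$ is necessary and sufficient for (2.1) to have a nonanticipative strictly periodically stationary solution, which is then unique and periodically ergodic (Aknouche and Bibi, 2007, Theorem 2.1). We always work with this solution.

One ambiguity cannot be avoided. Let $(\kappa_t)$ be positive and $S$-periodic with $\kappa_0=1$. Replacing $y_t^2$ by $\kappa_ty_t^2$ leaves $(X_n)$ unchanged and turns the coefficients into

$$
\kappa_v\omega_v,\qquad \frac{\kappa_v}{\kappa_{v-1}}\alpha_v,\qquad \frac{\kappa_v}{\kappa_{v-1}}\beta_v. \tag{2.2}
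$$

The invariants of this change of units are the $2S+1$ entries of $\theta=(b,c_1,\dots,c_S,r_1,\dots,r_S)'$, where

$$
b=\beta_1\cdots\beta_S,\qquad c_v=\omega_v\beta_{v+1}\cdots\beta_S,\qquad r_v=\alpha_v/\beta_v .
$$

Put $m_v=1+r_v\xi_{v-1}$ and

$$
A=b\,m_2\cdots m_S,\qquad B=\sum_{v=1}^S c_v\,m_{v+1}\cdots m_S. \tag{2.3}
$$

Let $(A_n,B_n)$ be the same function of $\xi_{nS+1},\dots,\xi_{nS+S-1}$. Set $H_n=h_{nS}$, $\varepsilon_n=\xi_{nS}$ and $\zeta_n=r_1+1/\varepsilon_n$; we drop the index when $n=0$. Iterating (2.1) over one cycle gives

$$
X_n=\varepsilon_nH_n,\qquad H_{n+1}=A_n(1+r_1\varepsilon_n)H_n+B_n=A_n\zeta_nX_n+B_n. \tag{2.4}
$$

Here $H_n$, $\varepsilon_n$ and $(A_n,B_n)$ are independent, but $\zeta_n$ and $X_n$ are not. Note that $H_n\ge c_S$ and $H_{n+1}\ge bH_n$.

**Theorem 2.1** *Consider two models (2.1), with periods $S$ and $\tilde S$, that satisfy A1 and A2. Suppose that both satisfy A3 or both satisfy A3′. The following are equivalent:*

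*(i) $(X_0,X_1,X_2,X_3)$ has the same law in the two models;*

*(ii) $(X_n)_{n\in\mathbb Z}$ has the same law in the two models;*

*(iii) $S=\tilde S$, $\theta=\tilde\theta$, and $\xi_t$ and $\tilde\xi_t$ have the same law for every $t$.*

The theorem has the following consequences. The last one shows that the non-closure of strong GARCH models noted by Drost and Nijman (1993) has no exception in this class.

**Corollary 2.2** *Under the assumptions of Theorem 2.1, the law of $(X_n)$ determines the law of the complete process $(y_t^2,h_t)_{t\in\mathbb Z}$ up to the change of units (2.2). It determines $\omega_S$ and $\gamma^S$ exactly. If $S\ge2$, then $(y_{nS})$ is not a GARCH(1,1) process with positive coefficients and i.i.d. innovations.*

The positivity of the $\alpha_v$ is needed: if $\alpha_v=0$ for some $v\ge2$, then $c_{v-1}$ and $c_v$ enter (2.3) only through their sum. One might expect the periodic ARCH case to be the easiest, since $(X_n)$ is then a Markov chain. With season-dependent innovations, however, identification can fail there.

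**Proposition 2.3** *There are two models (2.1) with $S=3$, $\omega_v,\alpha_v>0$, $\beta_v=0$ and $\gamma^S<0$, both satisfying A2 and A3′, in which $(X_n)$ has the same law but the values of $\omega_3$ differ.*

## 3 Asymptotic properties of single-season estimators

Assume A1–A3, and let $X_1,\dots,X_N$ be observed. Write $F$ for the law of $\xi_t$, and mark true values with a superscript $0$. Fix an upper bound $\bar S\ge S^0$.

**A4:** $(S^0,\theta^0,F^0)$ belongs to a compact set $\mathcal M$ of triples $(S,\theta,F)$ with $S\le\bar S$, $\theta\in(0,\infty)^{2S+1}$, $F$ a law on $[0,\infty)$ with mean one, and $\gamma^S<0$. Laws carry the weak topology.

For $\lambda=(\lambda_0,\dots,\lambda_3)\in[0,1]^4$, let $\varphi_{S,\theta,F}(\lambda)=E\exp(-\sum_l\lambda_lX_l)$ and

$$
\hat\varphi_N(\lambda)=\frac1{N-3}\sum_{n=1}^{N-3}\exp\Big(-\sum_{l=0}^3\lambda_lX_{n+l}\Big).
$$

Let $(\check S_N,\check\theta_N,\check F_N)$ minimize over $\mathcal M$ the $L^2([0,1]^4)$ distance between $\hat\varphi_N$ and $\varphi_{S,\theta,F}$.

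**Theorem 3.1** *Under A1–A4, almost surely, $\check S_N=S^0$ for all large $N$, $\check\theta_N\to\theta^0$, and $\check F_N\to F^0$ weakly.*

The proof of Theorem 2.1 uses rare events, which might suggest slow rates of convergence. In fact the parametric rate is attainable under the following assumption, which holds for Gaussian innovations.

**A5:** $\xi_t$ is unbounded, $\mu_k:=E\xi_t^k<\infty$ for all $k\ge0$, and $E\xi_t^{-\delta}<\infty$ for some $\delta\in(0,2]$.

Let $\mathcal F_n=\sigma(\xi_t:t<nS)$ and $M(i,k)=E(A^iB^k)$. Expanding (2.4) by the binomial formula, and using $E(X_n^l\mid\mathcal F_n)=\mu_lH_n^l$, we obtain

$$
E(X_n^jX_{n+1}^k\mid\mathcal F_n)=\sum_{i=0}^k\tau_{j,k,i}\,E(X_n^{i+j}\mid\mathcal F_n), \tag{3.1}
$$

where

$$
\tau_{j,k,i}=\binom ki\,\mu_k\,M(i,k-i)\,\frac{E\{\varepsilon^j(1+r_1\varepsilon)^i\}}{\mu_{i+j}}. \tag{3.2}
$$

Fix an integer $K$, and let $\tau$ collect these coefficients for $j\ge0$, $k\ge1$, $j+k\le K$. Expanding the expectations makes $\tau=\tau(S,\psi)$ a rational function of $\psi=(\theta',\mu_2,\dots,\mu_K)'$, defined for all positive $\psi$.

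Given integers $L$ and $J$, define weights and instruments by

$$
w_n=\prod_{l=1}^L(1+X_{n-l})^{-1},\qquad Z_n=w_n\big(1,(1+X_{n-1})^{-1},\dots,(1+X_{n-1})^{-J}\big)'.
$$

Put $\mathbf X_n^{jk}=(X_n^j,\dots,X_n^{j+k})'$. With sums over $L<n<N$, estimate $\tau_{jk}=(\tau_{j,k,0},\dots,\tau_{j,k,k})'$ by

$$
\hat\tau_{jk}=\Big(\sum_nZ_n(\mathbf X_n^{jk})'\Big)^{+}\sum_nZ_nX_n^jX_{n+1}^k .
$$

Finally, let $(\hat S_N,\hat\psi_N)$ minimize the Euclidean norm $\|\hat\tau-\tau(S,\psi)\|$ over $S\le\bar S$ and $\psi\in\Theta_S$.

**A6:** Each $\Theta_S\subset(0,\infty)^{2S+K}$ is compact, and $\psi^0$ is an interior point of $\Theta_{S^0}$.

**Theorem 3.2** *Assume A1–A3 and A5. There is an integer $K_0$, depending only on $\bar S$ and $F^0$, with the following property. Let $K\ge K_0$ and $L\ge2K/\delta$, and let A6 hold. Then, for every sufficiently large fixed $J$, almost surely $\hat S_N=S^0$ for all large $N$ and $\hat\psi_N\to\psi^0$. Moreover,*

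$$
\sqrt N(\hat\psi_N-\psi^0)\leadsto\mathcal N\big(0,\;D^+\Sigma\,(D^+)'\big). \tag{3.3}
$$

*Here $D=\partial\tau(S^0,\psi^0)/\partial\psi'$ has full column rank, $\Sigma=\sum_{|l|\le1}E(\Psi_0\Psi_l')$, and $\Psi_n$ stacks the vectors*

$$
\big[E\{Z_0(\mathbf X_0^{jk})'\}\big]^+Z_n\big(X_n^jX_{n+1}^k-(\tau^0_{jk})'\mathbf X_n^{jk}\big).
$$

**Remarks**

1) The rate in (3.3) is that of the QMLE with all seasons observed. The theorem covers processes with $Ey_t^2=\infty$. There is no exceptional parameter value: the rate holds even when all seasons have the same coefficients.

2) The integer $K_0$ is not explicit in general, and we make no claim of efficiency. The variance in (3.3) may be very large. Student innovations are covered by Theorems 2.1 and 3.1, but not by Theorem 3.2.

3) We do not treat higher-order models, or the observation of sums over a cycle.

As an illustration, take $S^0=\bar S=2$ with Gaussian innovations. Then $K=3$ and $L=13$ suffice. Indeed, the sequence $1/u_j$ in Lemma B.3 equals $r_1(2j+1)/\{1+r_1(2j+1)\}$, which is strictly concave. So $\tau$ determines $r_1,\mu_2,\mu_3$ and the first two moments of $(A,B)$ smoothly. The unrecorded season reveals itself through $\operatorname{Var}A>0$, and

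$$
br_2=\Big(\frac{\operatorname{Var}A}{\mu_2-1}\Big)^{1/2},\quad b=EA-br_2,\quad c_1=b\,\frac{\operatorname{Cov}(A,B)}{\operatorname{Var}A},\quad c_2=EB-c_1(1+r_2).
$$

## 4 Appendix. Proofs

### 4.1 Appendix A. Proofs of the results of Section 2

#### 4.1.1 Proof of Theorem 2.1

By (2.3) and (2.4), (iii) implies (ii), which implies (i). Assume (i), and call a quantity *identified* if it is the same in the two models. Lemma A.1 is the unique factorization result. Lemma A.2 deals with the dependence between $\zeta$ and $X_0$, and Lemma A.3 identifies the law of the affine map.

We use the following consequence of the reflection principle. Let a function be continuous on $\{0\le\operatorname{Re}s\le1\}$ or on $\{\operatorname{Re}s\le0\}$, and analytic in the interior. If it vanishes on an interval of $i\mathbb R$, it vanishes identically. In particular, if $V>0$ has finite mean or is bounded away from zero, then $EV^s\ne0$ on a dense open subset of $i\mathbb R$.

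**Lemma A.1** *Let $U_1,\dots,U_S$ be independent and nondegenerate, with $\underline U_v=1$, and let $d_1,\dots,d_S>0$. Put $U=U_1\cdots U_S$ and $B=\sum_vd_vU_{v+1}\cdots U_S$.*

*(a) For real $s\le0$, $E\{U^s(B/U)^k\}/E(B/U)^k\to1$ as $k\to\infty$.*

*(b) The law of $(U,B)$ determines $S$, each $d_v$, and the law of each $U_v$.*

**Proof** Let $\sigma_v=d_1+\dots+d_v$, with $\sigma_0=0$.

(a) The ratio $B/U=\sum_vd_v/(U_1\cdots U_v)$ has essential supremum $\sigma_S$, and $B/U\le\sigma_S-d_S(1-1/U)$. Under the probability with density proportional to $(B/U)^k$, each event $\{U>1+a\}$ with $a>0$ therefore has probability tending to zero. Since $0<U^s\le1$, (a) follows.

(b) We have $\sigma_S=\underline B$. By telescoping,

$$
U-1=\sum_{v=1}^S(U_v-1)U_{v+1}\cdots U_S,\qquad
B-\sigma_S=\sum_{v=1}^S\sigma_{v-1}(U_v-1)U_{v+1}\cdots U_S .
$$

On $\{U>1\}$, the ratio $(B-\sigma_S)/(U-1)$ is thus a weighted average of $\sigma_0,\dots,\sigma_{S-1}$. It is arbitrarily close to $\sigma_{S-1}$ when $U_S$ is bounded away from one and the other $U_v$ are close enough to one. Such events have positive probability, so the essential supremum of the ratio is $\sigma_{S-1}$. This determines $d_S$.

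If $\sigma_{S-1}=0$, then $S=1$ and $U_1=U$, and we are done. Otherwise $(U,B-d_S)=U_S\cdot(U_*,B_*)$, where $(U_*,B_*)$ is the pair formed from the first $S-1$ factors. With $R_*=B_*/U_*=(B-d_S)/U$, the law of $(U,B)$ determines

$$E(U^sR_*^k)=EU_S^s\;E(U_*^sR_*^k),\qquad s\le0,\quad k=0,1,\dots$$

Divide by $ER_*^k$ and let $k\to\infty$. By (a), the limit is $EU_S^s$. Hence $EU_S^s$ and $E(U_*^sR_*^k)$ are determined separately. The variables $1/U_S$, $1/U_*$ and $R_*$ are bounded, so these moments determine the laws of $U_S$ and of $(U_*,B_*)$. Induction completes the proof. ∎

**Lemma A.2** *Suppose that $X_0$ is unbounded. For every real $s\le0$ and bounded measurable $f$, the following ratios are identified:*

$$
\frac{E\{f(X_0)\zeta^s\}}{E\zeta^s}\qquad\text{and}\qquad\frac{E\{f(X_0)H_1^s\}}{EH^s}.
$$

**Proof** Put $W_n=A_n\zeta_n\varepsilon_{n+1}$. On $\{X_0>x\}$ we have $H_n\ge b^nr_1x$ for $n\ge1$. By (2.4), on this event,

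$$
\Big|\frac{X_{n+1}}{X_n}-W_n\Big|\le\frac{\varepsilon_{n+1}B_n}{\varepsilon_nb^nr_1x},\qquad n=1,2.
$$

These bounds and $(W_1,W_2)$ are independent of $X_0$. So the conditional law of $(X_2/X_1,X_3/X_2)$ given $X_0>x$ converges to the law of $(W_1,W_2)$ as $x\to\infty$. The latter law is therefore identified.

Let $O\subset i\mathbb R$ be a dense open set on which $E\varepsilon^s$, $E\zeta^s$ and $EA^s$ are nonzero in both models. For $u,s\in O$, independence gives

$$
\frac{E(W_1^uW_2^s)}{EW_1^u\,EW_2^s}=\frac{E(\varepsilon^u\zeta^s)}{E\varepsilon^u\,E\zeta^s}.
$$

Multiplying by $EX_0^u=EH^u\,E\varepsilon^u$ shows that $E(X_0^u\zeta^s)/E\zeta^s$ is identified. By continuity,

$$E(X_0^u\zeta^s)\,E\tilde\zeta^s=E(\tilde X_0^u\tilde\zeta^s)\,E\zeta^s\qquad\text{for all }u,s\in i\mathbb R.$$

Uniqueness of Fourier transforms of finite complex measures lets us replace $x^u$ by $f(x)$. Since $\zeta$ and $\tilde\zeta$ are bounded away from zero, the resulting identity extends analytically to $\operatorname{Re}s\le0$. This proves the first claim.

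For the second, note that

$$E\{f(X_0)X_1^s\}=E\varepsilon^s\,E\{f(X_0)H_1^s\},\qquad EX_1^s=E\varepsilon^s\,EH^s.$$

Hence, for $s\in O$,

$$E\{f(X_0)H_1^s\}\,E\tilde H^s=E\{f(\tilde X_0)\tilde H_1^s\}\,EH^s.$$

This extends to $\operatorname{Re}s\le0$ in the same way, since $H\ge c_S$. ∎

Now put $Q=A\zeta$ and

$$
U_1=\zeta/\underline\zeta,\qquad U_v=m_v/\underline m_v\ \ (v\ge2),\qquad
d_v=c_v\,\underline m_{v+1}\cdots\underline m_S,\qquad q=b\,\underline\zeta\,\underline m_2\cdots\underline m_S. \tag{A.1}
$$

Then $q=\underline Q$, and $(Q/q,B)$ is a pair of the kind considered in Lemma A.1.

**Lemma A.3** *The laws of $\varepsilon$ and of $(Q,B)$ are identified.*

**Proof** Suppose first that $X_0$ is unbounded. The variable $R=B/Q$ is bounded. For $s<0$ define

$$
e_k(s)=\frac{E(Q^sR^k)}{EH^s},\qquad
g_k(x)=\frac{E\{(\zeta X_0)^{s-k};\,X_0>x\}}{E\zeta^{s-k}}>0 .
$$

By Lemma A.2, each $g_k(x)$ is identified. Since $(A,B)$ is independent of $(\zeta,X_0)$,

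$$E\{(QX_0)^s(R/X_0)^k;\,X_0>x\}=E(Q^sR^k)\,g_k(x).$$

We have $H_1^s=(QX_0)^s(1+R/X_0)^s$. For $t\ge0$, the Taylor expansion of $(1+t)^s$ to order $k$ has remainder at most $|\binom s{k+1}|t^{k+1}$ in absolute value. As $R/X_0\le C/x$ on $\{X_0>x\}$, it follows that

$$
\frac{E(H_1^s;\,X_0>x)}{EH^s}=\sum_{j=0}^k\binom sj e_j(s)g_j(x)+O\big(g_k(x)/x\big).
$$

The left side is identified by Lemma A.2. Suppose that $e_0(s),\dots,e_{k-1}(s)$ are identified. Subtracting their terms, dividing by $\binom skg_k(x)$ and letting $x\to\infty$ shows that $e_k(s)$ is identified. By induction this holds for all $k\ge0$.

Letting $s\uparrow0$ identifies $ER^k$. By Lemma A.1(a),

$$e_k(s)/ER^k\to q^s/EH^s\qquad(k\to\infty).$$

Thus all moments of the bounded variable $q/H$ are identified, and so is the law of $H/q$.

Now $X_0=(H/q)(q\varepsilon)$ with independent factors, and $E(H/q)^u\ne0$ on a dense subset of $i\mathbb R$. So the law of $q\varepsilon$ is identified. Its mean is $q$. We have therefore identified $q$, the laws of $\varepsilon$ and $H$, and all $E(Q^sR^k)$. These last moments determine the law of the bounded vector $(1/Q,R)$, and hence that of $(Q,B)$.

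Suppose next that $X_0$ is bounded. Since $X_1\ge\varepsilon_1c_1m_2\cdots m_S$, all the $\xi_v$ are bounded in both models. We use (3.1), with $\mu_k=E\varepsilon^k$, and Lemmas B.2 and B.3 below. None of these relies on A3 or on the present theorem.

Condition (3.1) with $n=1$ on $X_0$ and subtract the two models. This gives

$$E\Big\{\sum_i(\tau_{j,k,i}-\tilde\tau_{j,k,i})X_1^{i+j}\;\Big|\;X_0\Big\}=0.$$

By Lemma B.2 with $w=1$, every $\tau_{j,k,i}$ is identified. Lemma B.3 then identifies $r_1$ and all moments of $\varepsilon$ and of $(A,B)$. These variables are bounded, so their laws are identified. So is the law of $(Q,B)=(A(r_1+1/\varepsilon),B)$. ∎

**Proof of Theorem 2.1** Lemmas A.3 and A.1(b) identify the law of $\varepsilon$, the numbers $S$, $q$, $d_v$, and the law of each $U_v$ in (A.1). With $a=\operatorname{ess\,inf}(1/\varepsilon)$,

$$
U_1-1=\frac{1/\varepsilon-a}{r_1+a},\qquad
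U_v-1=\frac{\xi_{v-1}-\underline\xi_{v-1}}{1/r_v+\underline\xi_{v-1}}\quad(v\ge2).
$$

The first numerator has an identified law and is not almost surely zero. Hence the scale $r_1+a$, and thus $r_1$, is identified.

Under A3, $\xi_{v-1}$ has the law of $\varepsilon$, and the same argument identifies $r_v$. Under A3′, $U_v-1=r_v\xi_{v-1}$, which identifies both $r_v=EU_v-1$ and the law of $\xi_{v-1}$. In either case (A.1) now gives $b$ and the $c_v$. ∎

#### 4.1.2 Proof of Corollary 2.2

If $\theta=\tilde\theta$, the two sets of coefficients are related by (2.2) with $\kappa_v=\prod_{j=1}^v\tilde\beta_j/\beta_j$. Uniqueness of the stationary solution gives the first claim. The second follows from $\omega_S=c_S$ and $\gamma^S=\log b+\sum_vE\log m_v$.

For the third, suppose that the squares of a stationary GARCH(1,1) with positive coefficients have the law of $(X_n)$. This is a model of period one satisfying A1, A3 and A3′. It also satisfies A2, because $X_0$ is positive and not constant. Theorem 2.1 gives $S=1$. ∎

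#### 4.1.3 Proof of Proposition 2.3

The example is a beta–gamma identity, in the spirit of Chamayou and Letac (1991). Let $G_a$ denote a gamma variable with shape $a$ and scale one. Using four independent gamma variables, put

$$V_1=G_{a_1},\qquad V_2=G_{a_2}/G_{4-a_2},\qquad V_3=1/G_{4-a_1},$$

where $(a_1,a_2)$ is $(2,1)$ or $(1,2)$. Define each cycle, with fresh copies, by

$$y_1^2=V_1(1+\alpha y_0^2),\qquad y_2^2=V_2(1+y_1^2),\qquad y_3^2=V_3(1+y_2^2).$$

This is model (2.1) with $\beta_v=0$, $\xi_v=V_v/EV_v$ and $\omega_v=EV_v$. Assumptions A2 and A3′ hold, and $\gamma^S<0$ for small $\alpha>0$.

We have $X_1=T_1(1+\alpha X_0)+T_2$, where $T_1=V_1V_2V_3$ and $T_2=V_3(1+V_2)$. For imaginary $s,t$, the beta integral gives

$$
E(T_1^sT_2^t)=EV_1^s\;E\{V_2^s(1+V_2)^t\}\;EV_3^{s+t}
=\frac{\Gamma(4)}{\Gamma(4-t)}\prod_{j=1}^2\frac{\Gamma(a_j+s)\,\Gamma(4-a_j-s-t)}{\Gamma(a_j)\,\Gamma(4-a_j)} .
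$$

This is symmetric in $(a_1,a_2)$, so $(X_n)$ has the same law in the two models. But $\omega_3=1/(3-a_1)$ equals $1$ in one and $1/2$ in the other. ∎

### 4.2 Appendix B. Proofs of Theorems 3.1–3.2

#### 4.2.1 Proof of Theorem 3.1

We first show that $\varphi$ is continuous on $\mathcal M$. Let $(\theta_j,F_j)\to(\theta,F)$ with $S$ fixed, and couple the innovations through their quantile functions so that they converge almost surely.

Since $\gamma^S=E\log(Am_1)<0$ and $E(Am_1)<\infty$, there is $s\in(0,1)$ with $E(Am_1)^s<1$. The means of $Am_1$ and $B$ are bounded along the sequence. By uniform integrability, $E(Am_1)^s\le\rho<1$ for all large $j$. Hence the $k$-th term of

$$H_0=\sum_{k\ge1}B_{-k}\prod_{l=1}^{k-1}A_{-l}(1+r_1\varepsilon_{-l})$$

has $s$-th moment at most $C\rho^k$, uniformly in large $j$. Each term converges almost surely as $j\to\infty$. So $(X_0,\dots,X_3)$ converges in probability, and $\varphi$ converges in $L^2$.

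Next, an element of $\mathcal M$ with the true transform $\varphi^0$ gives the true law of $(X_0,\dots,X_3)$, by analyticity of Laplace transforms. It satisfies A2 because $X_0$ is positive and not constant. By Theorem 2.1 it is the true triple.

Finally, $\|\hat\varphi_N-\varphi^0\|\to0$ almost surely, by the ergodic theorem and dominated convergence. The transform of the minimizer lies within $2\|\hat\varphi_N-\varphi^0\|$ of $\varphi^0$. By continuity, every limit point of the estimator is the true triple, and compactness completes the proof. ∎

#### 4.2.2 Proof of Theorem 3.2

Lemma B.1 gives integrability, and Lemma B.2 the rank condition for the instruments. Lemma B.3 separates the innovation moments from those of $(A,B)$. Lemmas B.4 and B.5 show that the moments of $(A,B)$ determine the remaining parameters, both globally and to first order. We omit the superscript $0$ where no confusion can arise.

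**Lemma B.1** *Under A1–A3 and A5, if $L\delta\ge2K$, then $w_nX_n^jX_{n+1}^k$ is square integrable for all $j,k\ge0$ with $j+k\le K$.*

**Proof** We have $bH_n\le H_{n+1}\le\Lambda_nH_n$, where $\Lambda_n=A_n(1+r_1\varepsilon_n)+B_n/c_S$. Since $(1+x)^{-2}\le x^{-\delta}$,

$$w_L^2H_L^{2K}\le C\,H_0^{2K-L\delta}\prod_{l=0}^{L-1}\varepsilon_l^{-\delta}\Lambda_l^{2K}.$$

The power of $H_0$ is bounded, and the other factors are independent and integrable. To conclude, use $X_n^jX_{n+1}^k\le CH_n^K\varepsilon_n^j(\varepsilon_{n+1}\Lambda_n)^k$ and independence. ∎

**Lemma B.2** *Assume A1 and A2, and that every $\xi_v$ has moments of all orders. Let $w>0$ be a bounded function of $X_0,X_{-1},\dots$ with $E(wX_1^K)<\infty$. If $p$ is a polynomial of degree at most $K$ and $E\{w\,p(X_1)\mid X_0\}=0$, then $p=0$.*

**Proof** Suppose $p\ne0$, and put $T=H+r_1X_0=(1+r_1\varepsilon)H$. Then

$$E\{p(X_1)\mid\xi_t,\,t\le0\}=p_*(T),$$

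where $p_*(z)=Ep(\varepsilon_1(Az+B))$ is a nonzero polynomial of the same degree as $p$. It suffices to find an event $\{X_0>x\}$ of positive probability on which $p_*(T)$ has a constant nonzero sign. If $X_0$ is unbounded, any large $x$ will do, since $T\ge r_1X_0$.

Otherwise let $\bar h$, $\bar\varepsilon$ and $\bar t=(1+r_1\bar\varepsilon)\bar h$ be the essential suprema of $H$, $\varepsilon$ and $T$. By independence, $A\bar t+B\le\bar h$ almost surely. So $H_1=\bar h$ forces $T=\bar t$, that is, $H=\bar h$ and $\varepsilon=\bar\varepsilon$. Hence

$$P(H=\bar h)\le P(H=\bar h)\,P(\varepsilon=\bar\varepsilon).$$

As $\varepsilon$ is nondegenerate, $P(H=\bar h)=0$, and $T<\bar t$ almost surely. For $x$ just below $\bar h\bar\varepsilon$, the event $\{X_0>x\}$ confines $T$ to a small interval $(\bar t-a,\bar t)$ containing no root of $p_*$. ∎

**Lemma B.3** *Let $\varepsilon$ be positive and nondegenerate, with mean one and moments of all orders. Regard (3.2) as defining $\tau$ from arbitrary positive numbers $r_1$, $\mu_2,\dots,\mu_K$ and $M(i,k)$, $1\le i+k\le K$. If $K$ exceeds a threshold depending only on the law of $\varepsilon$, there is a smooth map that recovers these numbers from $\tau$ whenever $\tau$ lies in a neighbourhood of its true value.*

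**Proof** Put

$$u_j=1+\frac{\mu_j}{r_1\mu_{j+1}},\qquad \phi=r_1M(1,0),\qquad \chi=\frac{\mu_2M(2,0)}{M(1,0)^2}.$$

By (3.2), $\tau_{j,1,1}=\phi u_j$ and $\tau_{j,2,2}=\chi\phi^2(u_ju_{j+1}+u_{j+1}-u_j)$. Therefore

$$
\frac{\tau_{j,2,2}}{\tau_{j,1,1}\,\tau_{j+1,1,1}}=\chi+\chi\phi\Big(\frac1{\tau_{j,1,1}}-\frac1{\tau_{j+1,1,1}}\Big),\qquad 0\le j\le K-2. \tag{B.1}
$$

For the true moments, $\mu_{j+1}^2<\mu_j\mu_{j+2}$. So $(1/u_j)_{j\ge0}$ is strictly increasing and bounded by one, and its successive differences are not all equal, whatever $r_1>0$ may be. After clearing denominators, equality of two differences is a polynomial equation in $r_1$. Hence finitely many of these equations already have no common positive root.

For large $K$, two of the equations (B.1) thus form a nonsingular linear system for $(\chi,\chi\phi)$ near the true $\tau$. Its solution gives $\phi$, then the $u_j$, then $r_1=1/(u_0-1)$, and then $\mu_{j+1}=\mu_j/\{r_1(u_j-1)\}$ recursively. Finally, (3.2) with $j=0$ gives the $M(i,k)$. ∎

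In the next two lemmas the $\xi_t$ are i.i.d. with a fixed law satisfying A5. A dot, or $\partial$, denotes the derivative in a fixed direction $\dot\theta$. We write $E_k$ and $\operatorname{Cov}_k$ for expectation and covariance under the probability with density $B^k/EB^k$.

We need the FKG inequality (Fortuin et al., 1971; Karlin and Rinott, 1980). Suppose that a probability has a density $f$ with respect to a product measure on $[0,\infty)^d$, and that $f(x\vee y)f(x\wedge y)\ge f(x)f(y)$. Then any two coordinatewise nondecreasing square-integrable functions have nonnegative covariance.

**Lemma B.4** *Let $g=(A/B)^i$ with $i\in\{1,2\}$. As $k\to\infty$, $E_kg\to(b/c_1)^i$. Along some subsequence of integers, $\partial E_kg\to\partial(b/c_1)^i$.*

**Proof** For $S=1$ we have $g=(b/c_1)^i$. Let $S\ge2$, and write

$$B=c_1(m_2+t)\,m_3\cdots m_S,\qquad t=\frac1{c_1}\Big(c_2+\frac{c_3}{m_3}+\dots+\frac{c_S}{m_3\cdots m_S}\Big).$$

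Then $A/B=(b/c_1)\{1-t/(m_2+t)\}$. Since $t$, $\dot t$ and $\dot m_2/m_2$ are bounded,

$$|g-(b/c_1)^i|+|\dot g-\partial(b/c_1)^i|\le C/(m_2+t).$$

For fixed $t$, Hölder's inequality gives

$$\frac{E(m_2+t)^{k-1}}{E(m_2+t)^k}\le\{E(m_2+t)^k\}^{-1/k}\le\frac1{r_2\mu_k^{1/k}}.$$

Conditioning on $m_3,\dots,m_S$, we obtain

$$
E_k|g-(b/c_1)^i|+E_k|\dot g-\partial(b/c_1)^i|\le C\mu_k^{-1/k}. \tag{B.2}
$$

This tends to zero because $\xi_t$ is unbounded, which proves the first claim. Since

$$\partial E_kg=E_k\dot g+k\operatorname{Cov}_k(g,\dot B/B),$$

it remains to prove that

$$\liminf_{k\to\infty}\;k\,|\operatorname{Cov}_k(g,\dot B/B)|=0. \tag{B.3}$$

As a polynomial in the $\xi_v$, $B$ has positive coefficients. Hence $|\dot B|\le CB$ and $|\partial\dot B/\partial\xi_v|\le C\,\partial B/\partial\xi_v$. If $\limsup\mu_k^{1/k}/k=\infty$, then (B.3) follows from (B.2). Assume from now on that $\mu_k^{1/k}\le Ck$.

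For $2\le u<v\le S$ we can write $B=p_0+m_v(p_1+p_2m_u)$, where $p_0,p_1,p_2\ge0$ do not involve $m_u$ or $m_v$. Thus

$$\frac{\partial^2\log B}{\partial m_u\,\partial m_v}=\frac{p_0p_2}{B^2}\ge0,$$

and the FKG inequality applies to $E_k$. The function $g$ is bounded and nondecreasing in each $\xi_v$. By the derivative bounds above, $C\log B\pm\dot B/B$ are nondecreasing for large $C$. Consequently

$$|\operatorname{Cov}_k(g,\dot B/B)|\le C\operatorname{Cov}_k(g,\log B). \tag{B.4}$$

Let $a_k=EB^{k+1}/EB^k$, which is a nondecreasing sequence. Then

$$E_{k+1}g-E_{k-1}g=\operatorname{Cov}_k\big(g,\;B/a_k-a_{k-1}/B\big)\ge0,$$

and these differences are summable because $g$ is bounded. Let $I=\{k:a_k\le4a_{k-1}\}$. For $k\in I$, the function $B/a_k-a_{k-1}/B-\log B$ is nondecreasing in $B$, by the arithmetic–geometric mean inequality. Applying FKG again gives

$$\sum_{k\in I}\operatorname{Cov}_k(g,\log B)<\infty. \tag{B.5}$$

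Finally, $B\ge c_S$ and $\mu_k^{1/k}\le Ck$ imply $a_k\le(EB^{2k}/EB^k)^{1/k}\le Ck^{2S}$. So only $O(\log n)$ integers up to $n$ lie outside $I$, and $\sum_{k\in I}1/k=\infty$. Together with (B.4) and (B.5), this proves (B.3). ∎

**Lemma B.5** *For all $K$ above a threshold depending only on $\bar S$ and $F$, the map*

$$(S,b,c_1,\dots,c_S,r_2,\dots,r_S)\longmapsto\big(M(i,k)\big)_{i+k\le K}$$

*is injective on positive parameters with $S\le\bar S$. For each such $S$, its differential is injective at every positive parameter.*

**Proof** First use all the moments, and argue by induction on $S$. We have $S=1$ exactly when $\operatorname{Var}A=0$, and then $(b,c_1)=(EA,EB)$.

Let $S\ge2$. Since $E_k(A/B)=M(1,k-1)/M(0,k)$, Lemma B.4 shows that the moments determine $b/c_1$. Put

$$A_*=b\,m_3\cdots m_S,\qquad B_*=B-\frac{c_1}bA=\sum_{v=2}^Sc_vm_{v+1}\cdots m_S .$$

This is a pair of the form (2.3) with $S-1$ seasons, and $A=m_2A_*$. The numbers

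$$E(A^iB_*^k)=Em_2^i\;E(A_*^iB_*^k) \tag{B.6}$$

are polynomials in $c_1/b$ and the $M(\cdot,\cdot)$, so they are determined. Lemma B.4 applied to $(A_*,B_*)$ gives

$$\frac{E(A^iB_*^{k-i})}{EB_*^k}\longrightarrow Em_2^i\,(b/c_2)^i,\qquad i=1,2. \tag{B.7}$$

These two limits determine

$$\frac{Em_2^2}{(Em_2)^2}=1+(\mu_2-1)\frac{r_2^2}{(1+r_2)^2},$$

which has a strictly positive derivative in $r_2$. Hence $r_2$ is determined, and (B.6) gives all moments of $(A_*,B_*)$. The induction hypothesis gives $S$, $b$, $c_2,\dots,c_S$ and $r_3,\dots,r_S$. Then $b/c_1$ gives $c_1$.

Next suppose that $\dot M(i,k)=0$ for all $i,k$. The case $S=1$ is immediate. For $S\ge2$, the second claim of Lemma B.4 gives $\partial(b/c_1)=0$. So the numbers (B.6), and the left sides of (B.7), have derivative zero. Applying the same claim to $(A_*,B_*)$, separately for $i=1$ and $i=2$, shows that the limits in (B.7) have derivative zero. Thus $\dot r_2=0$. By (B.6), all moments of $(A_*,B_*)$ have derivative zero, and induction gives $\dot b=0$, $\dot c_v=0$ for all $v$, and $\dot r_v=0$ for $v\ge2$.

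It remains to pass to finitely many moments. For fixed $F$, $S$ and $\tilde S$, the equations $M(i,k)=\tilde M(i,k)$ are polynomial in $(\theta,\tilde\theta)$. The equations $\dot M(i,k)=0$ are polynomial in $(\theta,\dot\theta)$. By Hilbert's basis theorem, each of these finitely many systems is equivalent to a finite subsystem. ∎

**Proof of Theorem 3.2** Take $K_0$ above the thresholds of Lemmas B.3 and B.5.

If $\tau(S,\psi)=\tau^0$, Lemma B.3 shows that $r_1$, $\mu_2,\dots,\mu_K$ and the $M(i,k)$ take their true values. For $i+k\le K$, $M(i,k)$ depends on $F$ only through $\mu_2,\dots,\mu_K$. Lemma B.5 therefore gives $(S,\psi)=(S^0,\psi^0)$.

Similarly, if $D\dot\psi=0$, Lemma B.3 gives $\dot r_1=0$, $\dot\mu_j=0$ and $\dot M(i,k)=0$. Lemma B.5 then gives $\dot\psi=0$. So $D$ has full column rank.

Consider the spaces of polynomials $p$ of degree at most $K$ such that $E\{Z_1p(X_1)\}=0$. They decrease with $J$. By the Weierstrass theorem, a polynomial in their intersection satisfies $E\{w_1p(X_1)\mid X_0\}=0$, so it is zero by Lemma B.2. These spaces are finite dimensional, so they are trivial for all large $J$. Every matrix $E\{Z_0(\mathbf X_0^{jk})'\}$ then has full column rank. By (3.1), Lemma B.1 and the ergodic theorem, $\hat\tau\to\tau^0$ almost surely.

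Let $\Xi_n$ stack the vectors $Z_n(X_n^jX_{n+1}^k-(\tau^0_{jk})'\mathbf X_n^{jk})$. It is square integrable and $\mathcal F_{n+2}$-measurable, and $E(\Xi_n\mid\mathcal F_n)=0$ by (3.1). Hence

$$\Xi_n-E(\Xi_n\mid\mathcal F_{n+1})+E(\Xi_{n+1}\mid\mathcal F_{n+2})$$

is a stationary, ergodic, square-integrable martingale difference sequence. Its partial sums differ from those of $\Xi_n$ by two boundary terms. The central limit theorem for such sequences (Billingsley, 1961) and Slutsky's lemma give

$$\sqrt N(\hat\tau-\tau^0)=N^{-1/2}\sum_n\Psi_n+o_p(1)\leadsto\mathcal N(0,\Sigma).$$

By definition of the estimator, $\|\tau(\hat S_N,\hat\psi_N)-\tau^0\|\le2\|\hat\tau-\tau^0\|$. Compactness and the uniqueness proved above show that, almost surely, $\hat S_N=S^0$ eventually and $\hat\psi_N\to\psi^0$.

By A6, the first-order condition $D(\hat\psi_N)'\{\hat\tau-\tau(S^0,\hat\psi_N)\}=0$ eventually holds, where $D(\psi)$ is the Jacobian at $\psi$. Expanding $\tau$ around $\psi^0$ yields

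$$\sqrt N(\hat\psi_N-\psi^0)=\{D^++o_p(1)\}\sqrt N(\hat\tau-\tau^0),$$

which proves (3.3). ∎
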